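# Expand & Complete: Proving Local Contraction of Representation Alignment via a Single Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning the hidden states of a diffusion model with the features of a pretrained encoder has become a useful form of guidance for inverse problems. Sfountouris, Daras and Giampouras proved that one such alignment (REPA) step contracts the latent state toward the clean latent, up to two feature errors. We give a simpler proof of this theorem, with the same radius, constants and range of step sizes. It consists of Taylor's estimate and one completed square. It uses no eigenvalues, and it needs the Jacobian to be bounded below in only one direction. We also obtain their companion bound on the maximum mean discrepancy from one application of Jensen's inequality. As a by-product, we enlarge the contraction radius by a factor equal to the condition number, which is optimal.

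## 1 Introduction

Diffusion and flow-based models solve inverse problems by interleaving sampling steps with corrections drawn from the measurements [2, 8]. Representation alignment, introduced as a training regularizer in [9], supplies a further correction. In [7], the sampler takes a gradient step that brings its projected hidden state closer to the DINOv2 features [6] of a proxy for the unknown image.

The main theorem of [7] says that this step is a local contraction. It appears there informally as Proposition 4.4 and formally as Proposition A.3. Its proof is a matrix perturbation argument. The new error is split into three terms, and the first is written as an integral of products of four Jacobians. That integral is split again into a symmetric part, controlled through its spectrum, and a perturbation, controlled in operator norm. Yet the conclusion concerns the length of just one vector. This suggests a question:

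> *Can the contraction be read directly from that length, with no loss in the constants?*

**Contributions.**

- We prove the contraction theorem of [7] at full strength by completing one square. The linearization, proxy and misalignment errors are handled together, and no iteration matrix is formed.
- We reduce the other theoretical result of [7], a bound on the maximum mean discrepancy (MMD), to a single use of convexity.
- In a separate argument, we determine the largest radius on which the contraction bound holds.

## 2 Related Work

### 2.1 Representation Alignment as Guidance

REPA [9] trains a projection head that maps diffusion tokens to the patch features of a visual encoder. The head can be reused during sampling, both for generation [10] and for inverse problems [7].

Let $f(x)\in\mathbb R^{ND}$ stack the $N$ patch features $f^{[n]}(x)\in\mathbb R^D$ of an image $x$. Let $G_t(z)\in\mathbb R^{ND}$ stack the diffusion tokens of a latent $z\in\mathbb R^d$ at time $t$. Let $g$ apply the head to each token, and put $F_t=g\circ G_t$. For a proxy image $\bar x$, the update analyzed in [7] is

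$$
z_t^{(\mathrm{REPA})}=z_t-\lambda\nabla_{z_t}\|f(\bar x)-F_t(z_t)\|^2. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $J$ denotes a Jacobian.

### 2.2 Gradient Steps for Nonlinear Least Squares

Update (1) is a step of the nonlinear Landweber iteration. Expanding the squared error of such a step is classical; see Hanke, Neubauer and Scherzer [4]. The polarization identity that we use also underlies Kindermann's reformulation of the tangential cone condition [5, eq. (23)]. Neither device is new here.

The closest quantitative result we know is that of de Hoop, Qiu and Scherzer [3, Theorem 3.2]. They measure the progress of a step by the residual and convert it to a distance through a stability estimate. They also note that a directional lower bound on the derivative implies such an estimate [3, Remark 4.7]. Their theorem assumes exact data, and its rate degenerates at the largest step size, which is the one our proof uses. Recent analyses based on the descent lemma, such as [1], give decay of the loss rather than of the distance. We use none of these results.

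## 3 Proposed Approach

Let $z^*$ be the latent of the clean image, and write

$$
e=z_t-z^*,\qquad A=J_{F_t}(z_t),\qquad \rho=F_t(z_t)-f(\bar x). \tag{2}
$$

The error after step (1) is $e-2\lambda A^\top\rho$. For this overview, suppose that $\|A\|\le1$ and $\lambda=\frac12$. Then

$$
\|e-A^\top\rho\|^2\le\|e\|^2-2\langle Ae,\rho\rangle+\|\rho\|^2=\|e\|^2-\|Ae\|^2+\|\rho-Ae\|^2 .
$$

The step gains $\|Ae\|^2$ and loses $\|\rho-Ae\|^2$. Every source of error sits in the single vector $\rho-Ae$.

**On the constants.** Suppose that $\|Ae\|^2\ge q\|e\|^2$. For exact features, the radius in [7] is precisely the one on which Taylor's estimate gives $\|\rho-Ae\|\le\frac q2\|e\|$. Their contraction factor then comes from the identity

$$
1-q+\tfrac{q^2}{4}=\left(1-\tfrac q2\right)^2 .
$$

Shorter steps follow by convexity of the norm.

**On what is simplified.** We share with [7] the routine Lipschitz estimate for the Jacobian of a composition, which supplies the constant in the radius. The completed square replaces everything else. Even in condensed notation, the argument of [7] rests on the spectral bound $\|I-2\lambda A^\top A\|<1$, which fails whenever $A$ has a kernel. Our argument uses only $\|A\|$ and the length of $Ae$, and it is unchanged when $A$ has a kernel.

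## 4 Theoretical Results

Both results involve two error measures from [7].

**Definition 4.1** (Misalignment). For an image $x$ with latent $z$, set
$$\mathrm{MisREPA}(x,t)=\tfrac1N\|f(x)-F_t(z)\|^2 .$$

**Definition 4.2** (Proxy error). For an image $x$ with proxy $\bar x$, set
$$\mathrm{ApproxErr}(x,\bar x)=\tfrac1N\|f(x)-f(\bar x)\|^2 .$$

**Alignment in feature space.** Let the clean image $x$, its proxy $\bar x$ and a reconstruction $\hat x$ have any joint law, and let $\hat z$ be the latent of $\hat x$. With $n$ an independent uniform patch index, put

$$
\mathrm{REPA}(\bar x,\hat x)=\mathbb E_n\cos\big(f^{[n]}(\bar x),F_0^{[n]}(\hat z)\big),\qquad
\mathrm{MMD}=\big\|\mathbb E f^{[n]}(x)-\mathbb E f^{[n]}(\hat x)\big\|^2 .
$$

**Proposition 4.3** ([7, Proposition 4.3]). *If the patch features and the projected tokens are unit vectors, then*

$$
\mathbb E\,\mathrm{REPA}(\bar x,\hat x)\le1-\tfrac18\mathrm{MMD}+\tfrac12\mathbb E\,\mathrm{ApproxErr}(x,\bar x)+\tfrac14\mathbb E\,\mathrm{MisREPA}(\hat x,0).
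$$

Appendix A.1 contains the proof. The three coefficients arise from the weights $\frac14,\frac14,\frac12$ in Jensen's inequality.

**Contraction in latent space.** We now turn to the main theorem.

**Proposition 4.4** (informal). *Let $m$ and $M$ bound the Jacobian of $F_t$ from below and above, and let $L$ be its Lipschitz constant. If $\|z_t-z^*\|\le m^2/(ML)$, then for every $0<\lambda\le1/(2M^2)$ the update shrinks the distance to $z^*$ by the factor $1-\lambda m^2$, up to an additive multiple of $\sqrt{\mathrm{ApproxErr}}+\sqrt{\mathrm{MisREPA}}$.*

The formal statement and its proof are Proposition A.2 in Appendix A.1. Appendix A.2 shows that the optimal radius is $m/L$. Appendix A.3 records two conventions that the proofs in [7] use and that our statements make explicit.

## 5 Conclusions

The local contraction of a REPA step follows from Taylor's estimate and a completed square, with exactly the constants of [7]. The proof needs the features to respond only along the direction of the current error. When they respond in every direction, as [7] assumes, the same bound holds on a radius larger by the factor $M/m$.

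## A Appendix

### A.1 Proofs

*Proof of Proposition 4.3.* Write $f^{[n]}(x)-f^{[n]}(\hat x)=u+v+w$, where

$$
u=f^{[n]}(x)-f^{[n]}(\bar x),\qquad v=f^{[n]}(\bar x)-F_0^{[n]}(\hat z),\qquad w=F_0^{[n]}(\hat z)-f^{[n]}(\hat x).
$$

By Jensen's inequality,

$$
\mathrm{MMD}=\big\|\mathbb E\big[\tfrac14(4u)+\tfrac14(4v)+\tfrac12(2w)\big]\big\|^2\le4\,\mathbb E\|u\|^2+4\,\mathbb E\|v\|^2+2\,\mathbb E\|w\|^2 .
$$

The three expectations on the right equal $\mathbb E\,\mathrm{ApproxErr}(x,\bar x)$, $\;2-2\,\mathbb E\,\mathrm{REPA}(\bar x,\hat x)$ and $\mathbb E\,\mathrm{MisREPA}(\hat x,0)$. Divide by $8$ and rearrange. ∎

From now on we fix $t$ and write $G=G_t$ and $F=F_t$.

**Assumption A.1** (Regularity; [7, Assumption A.2]). Let $B$ be the segment from $z^*$ to $z_t$. The maps $G$ and $g$ are differentiable, and for some $m_G,m_\phi>0$:

1. $J_G$ is $L_G$-Lipschitz on $B$.
2. $\|J_G\|\le M_G$ on $B$, and $\|J_G(z_t)v\|\ge m_G\|v\|$ for all $v$.
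3. $\|J_g\|\le M_\phi$ on $G(B)$, and $\|J_g(G(z_t))v\|\ge m_\phi\|v\|$ for all $v$.
4. $J_g$ is $L_\phi$-Lipschitz on $G(B)$.

We abbreviate

$$
m=m_Gm_\phi,\qquad M=M_GM_\phi,\qquad L=L_\phi M_G^2+L_GM_\phi .
$$

**Proposition A.2** (Local contraction; [7, Proposition A.3]). *Let $z^*$ be the latent of $x$, let Assumption A.1 hold, and suppose that*

$$
\|z_t-z^*\|\le r:=\frac{m^2}{ML}=\frac{m_G^2m_\phi^2}{L_\phi M_G^3M_\phi+L_GM_\phi^2M_G},
$$

*with $r=\infty$ if $L=0$. Then for every $0<\lambda\le1/(2M^2)$,*

$$
\|z_t^{(\mathrm{REPA})}-z^*\|\le C_1\|z_t-z^*\|+C_2\Big(\sqrt{\mathrm{ApproxErr}(x,\bar x)}+\sqrt{\mathrm{MisREPA}(x,t)}\Big),
$$

*where $C_1=1-\lambda m^2\in(0,1)$ and $C_2=2\lambda M\sqrt N$.*

*Proof.* Take $e,A,\rho$ from (2), and set

$$
a=\|e\|,\qquad q=\frac{m^2}{M^2}\in(0,1],\qquad \delta=\sqrt N\Big(\sqrt{\mathrm{ApproxErr}(x,\bar x)}+\sqrt{\mathrm{MisREPA}(x,t)}\Big).
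$$

The chain rule gives $\|A\|\le M$ and $\|Ae\|\ge ma$. The triangle inequality through $f(x)$ gives $\|F(z^*)-f(\bar x)\|\le\delta$.

*Taylor's estimate.* Since $G$ is $M_G$-Lipschitz on $B$, for $z\in B$ we have

$$
\|J_F(z)-A\|\le M_G\|J_g(G(z))-J_g(G(z_t))\|+M_\phi\|J_G(z)-J_G(z_t)\|\le L\|z-z_t\| .
$$

Therefore

$$
\|F(z_t)-F(z^*)-Ae\|=\Big\|\int_0^1\big(J_F(z_t-se)-A\big)e\,ds\Big\|\le\tfrac12La^2 . \tag{3}
$$

The hypothesis $a\le r$ says that $La\le qM$, so $\|\rho-Ae\|\le\frac12qMa+\delta$.

*The square.* The largest step, $\lambda=1/(2M^2)$, leaves the error $e'=e-M^{-2}A^\top\rho$. Expanding and using $\|A^\top\rho\|\le M\|\rho\|$,

$$
\|e'\|^2\le a^2-\frac{2\langle Ae,\rho\rangle}{M^2}+\frac{\|\rho\|^2}{M^2}
=a^2-\frac{\|Ae\|^2}{M^2}+\frac{\|\rho-Ae\|^2}{M^2}. \tag{4}
$$

Insert the bounds on $\|Ae\|$ and $\|\rho-Ae\|$, and then use $q\le2-q$:

$$
\|e'\|^2\le(1-q)a^2+\Big(\frac{qa}2+\frac\delta M\Big)^2
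=\Big(1-\frac q2\Big)^2a^2+\frac{qa\delta}{M}+\frac{\delta^2}{M^2}
\le\Big(\Big(1-\frac q2\Big)a+\frac\delta M\Big)^2 .
$$

A step $\lambda=\theta/(2M^2)$ with $0<\theta\le1$ leaves the error $(1-\theta)e+\theta e'$. Its norm is at most

$$
\Big(1-\frac{\theta q}2\Big)a+\frac{\theta\delta}M=(1-\lambda m^2)\,a+2\lambda M\delta . \qquad ∎
$$

The statement in [7] asserts that some admissible step size works, while its proof covers all of them. Proposition A.2 is the latter, stronger form.

### A.2 The Optimal Radius

This subsection is not needed for the main theorem. Here we do use the lower bound on $A$ in every direction.

**Proposition A.3.** *Proposition A.2 holds, with the same $C_1$ and $C_2$, when $r$ is replaced by $m/L=(M/m)\,r$. For any $M\ge m>0$, $L>0$ and $0<\lambda\le 1/(2M^2)$, it fails with any larger radius.*

*Proof.* As above, it suffices to show that $\|e'\|\le(1-q/2)a+\delta/M$. Let $R=F(z_t)-F(z^*)-Ae$. By (3), $\|2R\|\le La^2\le ma\le\|Ae\|$. Inequality (4) holds with any vector in place of $\rho$, and the choice $Ae+2R$ gives

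$$
\|e-M^{-2}A^\top(Ae+2R)\|\le a .
$$

The symmetric matrix $I-M^{-2}A^\top A$ has its eigenvalues in $[0,1-q]$, so

$$
\|e-M^{-2}A^\top Ae\|\le(1-q)a .
$$

The midpoint of these two vectors has norm at most $(1-q/2)a$. It differs from $e'$ by $M^{-2}A^\top(F(z^*)-f(\bar x))$, whose norm is at most $\delta/M$. This proves the bound.

For optimality, take $d=N=D=1$, let $g$ be the identity, and let $G(z)=mz+\frac12Lz^2$. Put $z_t=0$ and $z^*=-a$ with $m/L<a\le2m/L$, and let $f(x)=f(\bar x)=G(z^*)$. Then $G'(0)=m$ and $|G'|\le m\le M$ on $B$, so Assumption A.1 holds with the given $m,M,L$. Here $\delta=0$, and the new error is

$$
(1-2\lambda m^2+\lambda mLa)\,a>(1-\lambda m^2)\,a . \qquad ∎
$$

### A.3 Details About the Hypotheses

**The timestep in the misalignment.** The contraction bound in [7] is written with $\mathrm{MisREPA}(x)$. Its proof evaluates this as $\frac1N\|f(x)-F_t(z^*)\|^2$, and we do the same. A footnote there sets omitted timesteps to $0$, but the bound would be false under that reading. To see this, take $d=N=D=1$, $g$ the identity, $G_t(z)=z+t$ and $z_t=z^*=f(x)=f(\bar x)=1$. The right side would vanish, while the update moves $z_t$ by $2\lambda t$.

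**Normalization in Proposition 4.3.** The proof in [7] uses unit length for the projected tokens as well as for the DINOv2 features, and this is necessary. With $N=D=1$, $f(x)=f(\bar x)=1$, $f(\hat x)=-1$ and $F_0(\hat z)=\frac14$, the inequality would read $1\le\frac{57}{64}$.

**Extension to the cosine update.** For unit patch vectors, (1) is the cosine update of [7, Algorithm 1] with weight $2\lambda$. A head with unit-norm outputs satisfies $J_g^\top g=0$, so it cannot meet item 3 of Assumption A.1. Our proof of Proposition A.2, however, uses only that $F$ is continuously differentiable along $B$ and that, for some $0<m\le M$,

$$
\|A\|\le M,\qquad \|Ae\|\ge m\|e\|,\qquad \|J_F(z)-A\|\le L\|z-z_t\|\quad(z\in B).
$$

It therefore applies unchanged to the cosine update whenever the normalized feature map satisfies these conditions.
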